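# Optimal power for testing conditional independence under isotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hore, Soloff, Barber and Samworth test $X \perp\!\!\!\perp Y \mid Z$ by swapping matched pairs, assuming only that $X$ is stochastically increasing in $Z$. They place the power of their test between two bounds whose signal-to-noise ratios differ by a factor of $\sqrt2$. We give a test with the same finite-sample validity that attains the upper bound, for every partial order and under weaker conditions, and we show that pair swaps cannot do so. For noise with finite Fisher information, we then determine and attain the largest asymptotic power of any conditionally valid test. It exceeds their upper bound unless the noise is Gaussian. For real $Z$, we also give an exact permutation test that answers their question about non-symmetric alternatives.

## 1 Introduction

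Suppose that we observe independent copies $(X_i,Y_i,Z_i)$, $i\in[n]$, of a triple $(X,Y,Z)$ with $X$ real, and wish to test
$$H_0^{\rm CI}: X\perp\!\!\!\perp Y\mid Z.$$
For continuous $Z$, a test that is valid over this whole null has only trivial power (Shah and Peters, 2020). Common remedies assume that the law of $X$ given $Z$ is known (Candès et al., 2018; Berrett et al., 2020) or smooth (Kim et al., 2022). Hore, Soloff, Barber and Samworth (2024), henceforth HSBS, use a shape constraint instead.

**Assumption 1.** The space $\mathcal Z$ has a partial order $\preceq$, and $\mathbb P\{X>x\mid Z=z\}$ is nondecreasing in $z$ for every $x$.

Let $H_0^{\rm ICI}$ consist of the laws satisfying both $H_0^{\rm CI}$ and Assumption 1. The PairSwap-ICI test of HSBS exchanges $X$ values within disjoint pairs $(i,j)$ with $Z_i\preceq Z_j$. It is *conditionally valid*: under every law in $H_0^{\rm ICI}$, its rejection probability given $\mathbf Y=(Y_i)$ and $\mathbf Z=(Z_i)$ is at most $\alpha$.

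Their main power theorem concerns the model
$$X_i=\mu(Y_i,Z_i)+\zeta_i,\tag{1}$$
where the $\zeta_i$ are i.i.d., independent of $(\mathbf Y,\mathbf Z)$, with mean zero and variance $\sigma^2\in(0,\infty)$. Write $\boldsymbol\mu=(\mu(Y_i,Z_i))_{i\in[n]}$ and
$$\mathcal C=\{v\in\mathbb R^n: v_i\le v_j\text{ whenever }Z_i\preceq Z_j\},\qquad \widehat{\rm ISS}_n=\min_{v\in\mathcal C}\|\boldsymbol\mu-v\|_2 .$$
The last quantity is the empirical *isotonic signal strength*. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\bar\Phi=1-\Phi$. Under the condition
$$(\|\boldsymbol\mu\|_\infty\vee\|\boldsymbol\mu\|_\infty^4)/\widehat{\rm ISS}_n=o_P(1),\tag{2}$$
Theorem 3 of HSBS states that the oracle matching satisfies
$$\Phi\Big(\frac{\widehat{\rm ISS}_n}{\sqrt2\,\sigma}-z_\alpha\Big)-o_P(1)\le\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\Phi\Big(\frac{\widehat{\rm ISS}_n}{\sigma}-z_\alpha\Big)+o_P(1).\tag{3}$$
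Their Theorem 4 allows an estimate of $\mu$. Their Theorem 9 removes the $\sqrt2$ in a partially linear model when $Y\mid Z$ is symmetric, and they ask how to do this without symmetry. These theorem numbers refer to the 2024 version. The April 2026 revision still uses pair swaps, and states its oracle-matching results for real $Z$.

### 1.1 Our contribution

All our tests are conditionally valid over the whole of $H_0^{\rm ICI}$ at every sample size.

- **The upper bound in (3) is attained** for every partial order, under a weaker condition than (2), with $\mu$ known or estimated (Theorem 3). Pair swaps can need nearly twice as many observations, whatever matching and statistic they use (Proposition 4).
- **The optimal power is determined** for every partial order and every noise density that has finite Fisher information and is positive on an interval (Theorem 5). It is $\Phi(\Delta_n-z_\alpha)+o_P(1)$, where $\Delta_n$ is the value of an explicit convex problem. For log-concave noise with Fisher information $I$, $\Delta_n=\sqrt I\,\widehat{\rm ISS}_n$.
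- **Symmetry is unnecessary in the partially linear model.** An exact permutation test, using no oracle and no sample splitting, has the power that HSBS obtain in the symmetric case (Theorem 7).
- **For real $Z$, isotonicity is locally as informative as knowing $P_{X|Z}$.** Against a given local alternative, a valid test of $H_0^{\rm ICI}$ matches the best test that knows this conditional law (Theorem 8).

### 1.2 Background: isotonic regression and related work

We take $\mathcal Y,\mathcal Z$ to be standard Borel and $\preceq$ to be measurable. Let $\Pi$ be the Euclidean projection onto $\mathcal C$, and let
$$\mathcal C^\circ=\{u:\langle u,v\rangle\le0\text{ for all }v\in\mathcal C\}$$
be the polar cone. Its elements sum to zero, since $\mathcal C$ contains the constants. We use two classical facts (Robertson, Wright and Dykstra, 1988, Chapter 1).

**(F1)** If $B$ is a level set of $\Pi y$, then $(y-\Pi y)\mathbf 1_B\in\mathcal C^\circ$. This holds because $\Pi y+t\,v\mathbf 1_B\in\mathcal C$ for $v\in\mathcal C$ and small $t>0$.

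**(F2)** The maps $\Pi$ and $\mathrm{Id}-\Pi$ are 1-Lipschitz in $\|\cdot\|_2$. By the max–min formula, $\Pi$ is also 1-Lipschitz in $\|\cdot\|_\infty$.

Several other ingredients come from earlier work. Obtaining finite-sample validity without asymptotic loss from a Berry–Esseen bound follows Romano and Wolf (2000); see Austern and Mackey (2022) for sharper bounds of this kind. We handle the unknown variance as in Berger and Boos (1994). Our permutation test extends the monotone coupling argument in the revision of HSBS. Its blocks are modelled on the decomposition of a centred law into centred two-point laws, familiar from Skorokhod embedding.

The constant $I_*$ in Lemma 6 is the antitonic information of Feng, Kao, Xu and Samworth (2024), who also work with the density-quantile function. Under smoothness rather than isotonicity, Chen, Hore and Barber (2026) compare approximately valid local permutation tests with Neyman–Pearson tests.

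## 2 Methodology

Under the null, the vector of conditional means of $\psi(X_i)$ lies in $\mathcal C$ for every bounded nondecreasing $\psi$. Every $u\in\mathcal C^\circ$ therefore gives a contrast with nonpositive mean. A matching uses only those $u$ whose entries cancel in pairs, and our two tests lift this restriction.

All choices below may depend on $(\mathbf Y,\mathbf Z)$, but not on $\mathbf X$. They may also depend on independent training data, on which we then condition.

**The Polar-ICI test.** Choose finitely many vectors $u^k\in\mathcal C^\circ$, bounded nondecreasing functions $\psi_k$, and constants $c_i$ with $\sum_ic_i=0$. Put
$$W_i=\sum_ku_i^k\psi_k(X_i)-c_i,\qquad S=\sum_iW_i,\qquad V=\sum_iW_i^2.$$
Choose $\delta\in(0,1)$, and $b>0$ such that $|W_i|\le b$ for all $i$ and all values of $\mathbf X$. Set $p=1$ if $S\le0$, and otherwise
$$p=1\wedge\Big\{\bar\Phi\Big(\frac{S}{\sqrt V+b\sqrt{2\log(1/\delta)}}\Big)+1.12\Big(\frac bS\Big)^{2/3}+\delta\Big\}.\tag{4}$$

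**The BlockSwap-ICI test.** Choose disjoint nonempty sets $A_1,B_1,\dots,A_L,B_L\subseteq[n]$ such that $Z_i\preceq Z_j$ whenever $i\in A_\ell$ and $j\in B_\ell$. Choose $u\in\mathbb R^n$ equal to a positive constant on each $A_\ell$, a negative constant on each $B_\ell$, and zero elsewhere. Let $\pi$ be uniform on the permutations that preserve each block $C_\ell=A_\ell\cup B_\ell$. Set
$$p=\mathbb P_\pi\Big\{\sum_iu_{\pi(i)}X_i\ge\sum_iu_iX_i\ \Big|\ \mathbf X,\mathbf Y,\mathbf Z\Big\}.\tag{5}$$
Blocks of size two give PairSwap-ICI with a linear statistic.

### 2.1 Validity

**Theorem 1.** *Under $H_0^{\rm ICI}$, the p-value (4) satisfies $\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha$ for all $\alpha\in[0,1]$.*

*Proof.* Condition on $(\mathbf Y,\mathbf Z)$. The $W_i$ are independent, and $\mathbb ES\le0$ because $(\mathbb E\psi_k(X_i))_i\in\mathcal C$. Let $\bar V=\mathbb EV$ and $\varsigma^2=\operatorname{Var}S\le\bar V$. We may assume that $\bar V>0$ and $\delta<\alpha<1$.

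Fix $t>0$. If $\varsigma\le(bt^2)^{1/3}$, Chebyshev's inequality gives $\mathbb P\{S\ge t\}\le(b/t)^{2/3}$. Otherwise we use the Berry–Esseen theorem (Shevtsova, 2010), whose error is at most $0.56\sum_i\mathbb E|W_i-\mathbb EW_i|^3/\varsigma^3\le1.12\,b/\varsigma$. In both cases,
$$\mathbb P\{S\ge t\}\le G(t):=\bar\Phi(t/\bar V^{1/2})+1.12\,(b/t)^{2/3}.$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-\lambda V}\le\exp(-\lambda\bar V+\lambda^2b^2\bar V/2)$ for $\lambda\ge0$. Put $a=b\sqrt{2\log(1/\delta)}$. By Chernoff's bound, with probability at least $1-\delta$ we have $V\ge\bar V-a\bar V^{1/2}$, and hence $\bar V^{1/2}\le\sqrt V+a$.

On that event, $p\le\alpha$ implies $S>0$ and $G(S)\le\alpha-\delta$. As $G$ is continuous and decreasing, this has probability at most $\alpha-\delta$. ∎

**Theorem 2.** *The same conclusion holds for the p-value (5).*

*Proof.* Condition on $(\mathbf Y,\mathbf Z)$. For each $\pi$, the coefficient $u_i-u_{\pi(i)}$ is nonnegative on every $A_\ell$ and nonpositive on every $B_\ell$. Thus $p$ is nonincreasing in $X_i$ for $i\in A_\ell$, and nondecreasing in $X_j$ for $j\in B_\ell$.

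Let $F_i$ be the distribution function of $X_i$, and put $F^{(\ell)}=\min_{i\in A_\ell}F_i$. Assumption 1 gives $F_i\ge F^{(\ell)}\ge F_j$ for $i\in A_\ell$ and $j\in B_\ell$. By quantile coupling, replacing the variables in each block $C_\ell$ by independent draws from $F^{(\ell)}$ makes $p$ stochastically smaller. The new law is invariant under permutations within blocks, so (5) is a valid permutation p-value for it. ∎

## 3 Designing the test

### 3.1 Isotonic residuals as weights

Given a guess $\hat{\boldsymbol\mu}$ of $\boldsymbol\mu$, let $\hat g=\Pi\hat{\boldsymbol\mu}$ and $\hat r=\hat{\boldsymbol\mu}-\hat g$. Set $p=1$ if $\hat r=0$. Otherwise put
$$u=\hat r/\|\hat r\|_2,\qquad \epsilon=\|u\|_\infty,\qquad \tau=\epsilon^{-1/2}+\|\hat r\|_\infty.$$
With $\psi(x)=(-\tau)\vee x\wedge\tau$, use
$$W_i=u_i\,\psi(X_i-\hat g_i),\qquad b=\epsilon\tau,\qquad\delta=\epsilon.\tag{6}$$
By (F1), this is a Polar-ICI test with one vector $u\mathbf 1_B$ for each level set $B$ of $\hat g$. Centring separately on each level set removes the isotonic trend from $V$. No knowledge of the noise law, or of $\sigma$, is needed.

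### 3.2 Using the noise distribution

Suppose that $\zeta$ has distribution function $F$ and a continuous density $f$, and that $\{f>0\}$ is an interval. Let $J=f\circ F^{-1}$ on $(0,1)$, with $J(0)=J(1)=0$. For an integer $K\ge2$, put $t_k=F^{-1}(k/K)$ and $J_k=J(k/K)$, and solve
$$\Delta_{n,K}^2=\min\Big\{K\sum_{k=1}^K\|D^k-D^{k-1}\|_2^2:\ D^k\in\mathbb R^n,\ D^0=D^K=0,\ J_k\boldsymbol\mu-D^k\in\mathcal C\Big\}.\tag{7}$$
At the unique minimiser, define for $0<k<K$
$$\theta^k=J_k\boldsymbol\mu-D^k,\qquad u^k=K(2D^k-D^{k-1}-D^{k+1}).$$
Minimising over $D^k$ alone shows that
$$\theta^k=\Pi y^k,\qquad u^k=2K(y^k-\theta^k),\qquad\text{where } y^k=J_k\boldsymbol\mu-\tfrac12(D^{k-1}+D^{k+1}).\tag{8}$$
By (F1), the choice
$$W_i=\frac1{\Delta_{n,K}}\sum_{k=1}^{K-1}u_i^k\Big(\mathbf 1\{X_i>t_k+\theta_i^k/J_k\}-1+\frac kK\Big)\tag{9}$$
is therefore a Polar-ICI test, with one vector for each $k$ and each level set of $\theta^k$. We take $b=\max_i\sum_k|u_i^k|/\Delta_{n,K}$ and $\delta=b\wedge\frac12$, and set $p=1$ if $\Delta_{n,K}=0$.

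### 3.3 Cross-bin blocks

Now let $Z$ be real, and relabel the sample so that $Z_1\le\dots\le Z_n$, breaking ties by the original index. Choose integers $m=m_n$ and $q=q_n$ with
$$q\to\infty,\qquad q^5=o(m),\qquad mq=O(n^{1/4}).\tag{10}$$
For example, take $m=\lceil n^{1/5}\rceil$ and $q=\lceil n^{1/30}\rceil$. Form $N=\lfloor n/m\rfloor$ consecutive bins $E_1,\dots,E_N$ of size $m$.

Given an input $e\in\mathbb R^n$, clip its entries to $[-q,q]$ and round them towards zero to multiples of $1/q$. Call the result $\tilde e$. For each $k<N$, repeat the following step for as long as possible.

> Find $a,a'\in[q^2]$ such that $E_k$ has $a'$ unused indices with $\tilde e_i=a/q$, and $E_{k+1}$ has $a$ unused indices with $\tilde e_j=-a'/q$. Take these two sets as a new block $(A_\ell,B_\ell)$.

Set $u_i=\tilde e_i$ on used indices and $u_i=0$ elsewhere. The weights in each block sum to zero, even when $a\ne a'$. This is why symmetry will not be needed.

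For real $Y$, the *default input* is $Y_i$ minus the average of $Y$ over its bin, with $e_i=0$ outside the bins.

## 4 Power analysis

Fix $\alpha\in(0,1/2)$. In Sections 4.1–4.3 we assume (1). As in HSBS, $P_{Y,Z}$ and the noise law are fixed, while $\mu$ may depend on $n$. Put $g=\Pi\boldsymbol\mu$ and $r=\boldsymbol\mu-g$, so that $\|r\|_2=\widehat{\rm ISS}_n$. In place of (2) we use
$$\|r\|_\infty/\|r\|_2=o_P(1),\tag{11}$$
with $0/0=1$. Condition (2) implies (11), because $\|r\|_\infty\le2\|\boldsymbol\mu\|_\infty$. When $\widehat{\rm ISS}_n$ is bounded, (2) forces all of $\boldsymbol\mu$ to vanish, whereas (11) leaves its isotonic part unrestricted.

Our upper bounds use the following observation.

**Remark 1.** Fix $(\mathbf y,\mathbf z)$ and distribution functions with $F_i\ge F_j$ whenever $z_i\preceq z_j$. At $(\mathbf y,\mathbf z)$, a conditionally valid test has level $\alpha$ under $\bigotimes_iF_i$. To see this, let $(Y,Z)$ be uniform on the points $(y_i,z_i)$. Let $X$ given $(Y,Z)=(y,z)$ have distribution function $\min_{i:z_i\preceq z}F_i$, or $\max_iF_i$ if no such $i$ exists. This law lies in $H_0^{\rm ICI}$ and gives $(\mathbf y,\mathbf z)$ positive probability.

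### 4.1 Attaining the full isotonic signal strength

**Theorem 3.** *Let $\preceq$ be any partial order. Suppose that (11) holds and that $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2/\widehat{\rm ISS}_n=o_P(1)$. Then the test (6) satisfies*
$$\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}=\Phi\Big(\frac{\widehat{\rm ISS}_n}\sigma-z_\alpha\Big)+o_P(1).$$

Taking $\hat{\boldsymbol\mu}=\boldsymbol\mu$ closes the gap in (3). For Gaussian noise, no conditionally valid test has power above $\Phi(\widehat{\rm ISS}_n/\sigma-z_\alpha)$ at any $n$. This follows from Remark 1 and the Neyman–Pearson lemma, applied to the null $\mathcal N(g,\sigma^2I_n)$.

A sharper analysis of pair swaps could not give Theorem 3.

**Proposition 4.** *Let $Z\sim{\rm Unif}[0,1]$ and $Y\sim{\rm Ber}(\lambda)$ be independent, with $0<\lambda<1/2$. Let $\mu=cY/\sqrt n$ with $c>0$, and $\zeta\sim\mathcal N(0,1)$. Then $\widehat{\rm ISS}_n\to c\sqrt{\lambda(1-\lambda)}$ in probability, so (2) holds. However, every PairSwap-ICI test has conditional power at most $\Phi(c\sqrt{\lambda/2}-z_\alpha)+o_P(1)$.*

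*Proof.* Fitting a constant gives the upper bound on $\widehat{\rm ISS}_n$. For the lower bound, $\widehat{\rm ISS}_n\ge\langle u,\boldsymbol\mu\rangle/\|u\|_2$ for every nonzero $u\in\mathcal C^\circ$. Lemma B.9 supplies such a $u$ with $\|u-(\mathbf Y-\lambda\mathbf 1)\|_2=o_P(\sqrt n)$.

Given a matching, obtain $\boldsymbol\mu'$ by averaging $\boldsymbol\mu$ within each pair. The law $\mathcal N(\boldsymbol\mu',I_n)$ is invariant under swaps, so the test has level $\alpha$ there, whatever its statistic. At most $\sum_iY_i$ pairs have unequal means, so
$$\|\boldsymbol\mu-\boldsymbol\mu'\|_2^2\le\frac{c^2}{2n}\sum_iY_i=\frac{c^2\lambda}2+o_P(1).$$
The Neyman–Pearson lemma completes the proof. ∎

The relative efficiency of pair swaps here is at most $1/\{2(1-\lambda)\}$, which tends to $1/2$ as $\lambda\to0$.

### 4.2 The best power of any conditionally valid test

Assume now that $f$ is absolutely continuous, that $\{f>0\}$ is an interval, and that $I=\int f'^2/f<\infty$. Let $H_0^1$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square-integrable derivative. Then $J\in H_0^1$, $J'=(f'/f)\circ F^{-1}$ and $\int_0^1J'^2=I$.

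For $D=(D_1,\dots,D_n)\in(H_0^1)^n$, write $\|D'\|^2=\sum_i\int_0^1D_i'^2$, and define
$$\Delta_n=\inf\big\{\|D'\|:\ J(s)\boldsymbol\mu-D(s)\in\mathcal C\text{ for all }s\in[0,1]\big\}.\tag{12}$$
To interpret this, lower the $s$-quantile of $X_i$ by $D_i(s)/J(s)$. The constraint says that the resulting quantiles are isotonic at every level $s$, and $\|D'\|^2$ is the Fisher information of the perturbation.

**Theorem 5.** *Let $\preceq$ be any partial order, and suppose that (11) holds.*

*(a) Every sequence of conditionally valid tests has conditional power at most $\Phi(\Delta_n-z_\alpha)+o_P(1)$.*

*(b) There is a sequence of Polar-ICI tests, depending on $\mu$ and $f$, with conditional power $\Phi(\Delta_n-z_\alpha)+o_P(1)$.*

To compare this with (3), let $I_*=\min\{\int_0^1\phi'^2:\phi\in H_0^1,\ \phi\ge J\}$.

**Lemma 6.** *We have*
$$\sqrt{I_*}\;\widehat{\rm ISS}_n\le\Delta_n\le\sqrt I\;\widehat{\rm ISS}_n.$$
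*If $f$ is log-concave, then $I_*=I$. In general $I_*\ge1/\sigma^2$, with equality only for Gaussian noise.*

*Proof.* We may assume that $r\ne0$. The choice $D=Jr$ is feasible, which gives the upper bound. By (F1), $r\in\mathcal C^\circ$ and $\langle r,\boldsymbol\mu\rangle=\|r\|_2^2$. Hence every feasible $D$ satisfies $\phi:=\langle r,D\rangle/\|r\|_2^2\ge J$. Since $\|D'\|\ge\|r\|_2\|\phi'\|$, the lower bound follows.

Now let $\phi$ attain $I_*$, and let $h\in L^2(0,1)$ be nondecreasing. Integration by parts gives
$$\|\phi'\|\,\|h\|\ge-\int\phi'h=\int\phi\,dh\ge\int J\,dh.$$
The boundary terms vanish because $\phi(s)=O(\sqrt s)$ and $\sqrt s\,h(s)\to0$ as $s\to0$, and likewise at $1$.

For log-concave $f$, take $h=-J'$ to get $I_*\ge I$. For general $f$, take $h=F^{-1}$, for which $dh=ds/J$, to get $\sigma\sqrt{I_*}\ge1$. Equality forces $\phi=J$ and $J'=-F^{-1}/\sigma^2$, so $f$ is Gaussian. ∎

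Both bounds on $\Delta_n$ can be attained. If all the $Z_i$ are equal, every feasible $D$ equals $Jr$ plus a multiple of $\mathbf 1$ at each $s$, so the upper bound is exact. If the order is total and $-\boldsymbol\mu\in\mathcal C$, then $g$ is constant and $D=\phi r$ is feasible for every $\phi\ge J$ in $H_0^1$, so the lower bound is exact. Thus, when $I_*<I$, the optimal power is not a function of $\widehat{\rm ISS}_n$ alone.

### 4.3 Optimal power without symmetry, oracle knowledge or sample splitting

**Theorem 7.** *Let $Y$ and $Z$ be real, and let $\mu(y,z)=\mu_0(z)+\beta_ny$, where $\mu_0$ is fixed and nondecreasing and $\beta_n\ge0$. Suppose that $\mathbb EY^2<\infty$, $\mathbb E\mu_0(Z)^4<\infty$ and $\nu:=\mathbb E\operatorname{Var}(Y\mid Z)>0$.*

*(a) BlockSwap-ICI, with cross-bin blocks and the default input, satisfies*
$$\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}=\Phi\big(\beta_n\sqrt{n\nu}/\sigma-z_\alpha\big)+o_P(1).$$

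*(b) Suppose also that the noise is Gaussian, $\mu_0$ is strictly increasing and $\sqrt n\beta_n\to c<\infty$. Then no sequence of tests with unconditional level $\alpha$ over $H_0^{\rm ICI}$ has limiting power above $\Phi(c\sqrt\nu/\sigma-z_\alpha)$.*

Theorem 9 of HSBS gives the power in (a) when $Y\mid Z$ is symmetric, bounded and smooth in $Z$, $\mu_0(Z)$ is sub-Gaussian, and the noise is Gaussian. Part (a) needs only the stated moment conditions.

### 4.4 Beyond additive noise

Let $Z$ be real, let $Y$ be arbitrary, and fix $P_0\in H_0^{\rm ICI}$. Let the laws $P_n$ have the same $(Y,Z)$-marginal as $P_0$, and suppose that
$$\int\Big[\sqrt n\,\big(dP_n^{1/2}-dP_0^{1/2}\big)-\tfrac12h\,dP_0^{1/2}\Big]^2\to0$$
for a score $h\in L^2(P_0)$. Put $h^*=h-\mathbb E_0[h\mid X,Z]$, and assume that its $L^2(P_0)$ norm $\|h^*\|$ is positive. Let $\tilde P_n$ be the conditionally independent law with the same $(X,Z)$- and $(Y,Z)$-marginals as $P_n$.

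**Theorem 8.** *(a) There is a sequence of Polar-ICI tests, depending on $P_0$ and $h$, whose power under $P_n$ tends to $\Phi(\|h^*\|-z_\alpha)$.*

*(b) No sequence of tests with level $\alpha$ under $\tilde P_n$ has larger limiting power.*

Part (b) covers every conditional randomization test that uses the true law of $X$ given $Z$. If $P_n$ satisfies Assumption 1, it also covers every unconditionally valid test of $H_0^{\rm ICI}$.

## 5 Discussion

The factor $\sqrt2$ in (3) is a cost of pairing, and finite-sample validity under isotonicity does not require it. Our power results are asymptotic. The correction in (4) is conservative at moderate sample sizes, the rates in (10) were chosen for the proof, and we have not studied the tests numerically. Three questions remain.

- *Adaptation.* The tests in Theorems 5 and 8 use knowledge of the alternative. Can the power in Theorem 5 be attained without knowing $f$?
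- *Permutation tests on general orders.* Can a permutation test attain the power in Theorem 3 for every partial order?
- *Cross-fitting.* An estimate of $\mu$ in Theorem 3 must still come from independent data. We have not addressed the question of HSBS about cross-fitting.

## A Proofs of results from Section 4

For statements about conditional power, we use the subsequence criterion for convergence in probability. It lets us treat $(\mathbf Y,\mathbf Z)$ as a deterministic sequence along which the relevant $o_P(1)$ conditions hold with $o(1)$. We also pass freely to subsequences along which given real quantities converge, possibly to infinity. Write $\rho=\|r\|_2$.

We use two facts. The first is immediate from (4), since $\alpha<1/2$.

**(P)** Suppose that $\delta\to0$, $b\sqrt{\log(1/\delta)}\to0$, $V\to\varsigma^2>0$ in probability and $S\Rightarrow\mathcal N(a,\varsigma^2)$. Then the power of Polar-ICI tends to $\Phi(a/\varsigma-z_\alpha)$.

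**(NP)** Suppose that, under a reference sequence of laws, the log-likelihood ratios of a null and an alternative converge jointly to $\xi_j-\frac12\operatorname{Var}\xi_j$, $j=0,1$, with $(\xi_0,\xi_1)$ centred Gaussian. Then level-$\alpha$ tests have limiting power at most $\Phi(d-z_\alpha)$, where $d^2=\operatorname{Var}(\xi_1-\xi_0)$.

For (NP), Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) show that the laws are mutually contiguous, and that the log-likelihood ratio of alternative to null tends to $\mathcal N(-d^2/2,d^2)$ under the null. The Neyman–Pearson lemma then applies.

### A.1 Proof of Theorem 3

By (F2), $\|\hat r-r\|_2=o(\rho)$. Hence $\|\hat r\|_2\sim\rho$ and $\epsilon\to0$. Since $b=\epsilon^{1/2}+\epsilon^2\|\hat r\|_2$, we have $b\sqrt{\log(1/\delta)}=o(1+\rho)$.

Write $X_i-\hat g_i=\hat r_i+\zeta_i+(\mu_i-\hat\mu_i)$. Dropping the last term changes $S$ and $\sqrt V$ by at most $\sum_i|u_i||\mu_i-\hat\mu_i|=o(\rho)$, so we drop it.

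Put $\omega(x)=x-\psi(x)$ and $\kappa=\epsilon^{-1/2}$. The choice of $\tau$ gives
$$|\omega(\hat r_i+\zeta)|\le|\zeta|\mathbf 1\{|\zeta|>\kappa\},\qquad|\omega(\hat r_i+\zeta)-\omega(\zeta)|\le|\hat r_i|\mathbf 1\{|\zeta|>\kappa\}.$$
The first bound shows that $\sum_iu_i^2\,\mathbb E\omega(\hat r_i+\zeta_i)^2\to0$. The second, together with $\sum_iu_i=0$, shows that
$$\Big|\sum_iu_i\,\mathbb E\omega(\hat r_i+\zeta_i)\Big|\le\|\hat r\|_2\,\mathbb P\{|\zeta|>\kappa\}=o(\rho).$$
Also $\sum_iu_i\hat r_i=\|\hat r\|_2$ and $\sum_iu_i^2\hat r_i^2\le\epsilon^2\|\hat r\|_2^2$. Therefore
$$S=\rho+\sum_iu_i\zeta_i+o_P(1+\rho),\qquad\sqrt V=\Big(\sum_iu_i^2\zeta_i^2\Big)^{1/2}+o_P(1+\rho).$$
As $\|u\|_2=1$ and $\|u\|_\infty\to0$, we have $\sum_iu_i\zeta_i\Rightarrow\mathcal N(0,\sigma^2)$ and $\sum_iu_i^2\zeta_i^2\to\sigma^2$ in probability. If $\rho$ has a finite limit, apply (P). If $\rho\to\infty$, then $p\to0$ in probability. ∎

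### A.2 Proof of Theorem 5

For (b), consider the tests (9) with $2\le K\le n$ and the test (6) with $\hat{\boldsymbol\mu}=\boldsymbol\mu$. Use whichever has the largest conditional power. This choice does not involve $\mathbf X$.

If $\rho\to\infty$, both parts follow from Theorem 3 and Lemma 6. We may therefore assume that $\rho$ is bounded, so that $\|r\|_\infty\to0$.

**Step 1: the solution of (7) is uniformly small.** Fix $K$, and let
$$a_k=\|J_kr-D^k\|_\infty=\|\theta^k-J_kg\|_\infty.$$
Since $\Pi(J_kg)=J_kg$, (8) and (F2) give
$$a_k\le\big\|J_kr-\tfrac12(D^{k-1}+D^{k+1})\big\|_\infty\le\|f\|_\infty\|r\|_\infty+\tfrac12(a_{k-1}+a_{k+1}).$$
The sequence $a_k-k(K-k)\|f\|_\infty\|r\|_\infty$ is thus convex. It vanishes at $k=0$ and $k=K$, so it is nonpositive. Consequently,
$$\max_k\|D^k\|_\infty=O(\|r\|_\infty).\tag{13}$$
Cauchy–Schwarz gives $\|D^k\|_2\le\Delta_{n,K}$, and hence $\|u^k\|_2\le4K\Delta_{n,K}$. Feasibility gives $\|D^1\|_2\ge J_1\rho$. It follows that the test (9) has $b=O(\|r\|_\infty/\rho)\to0$.

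Restricting a feasible function in (12) to the knots $k/K$ also shows that $\Delta_{n,K}\le\Delta_n\le\sqrt I\rho$.

**Step 2: the power of (9).** Let $D$ be the piecewise linear function with $D(k/K)=D^k$, and let $U_i=F(\zeta_i)$. Then, almost surely,
$$\sum_ku_i^k\big(\mathbf 1\{\zeta_i>t_k\}-1+k/K\big)=-D_i'(U_i).$$
Indeed, both sides are step functions of $U_i$ with mean zero and jump $u_i^k$ at $k/K$. Hence, under (1),
$$\Delta_{n,K}W_i=-D_i'(U_i)+\sum_ku_i^k\,\xi_{ik},\qquad\xi_{ik}=\mathbf 1\{\zeta_i>t_k-D_i^k/J_k\}-\mathbf 1\{\zeta_i>t_k\}.$$
The variables $-D_i'(U_i)/\Delta_{n,K}$ are independent, centred and bounded by $b$, and their variances sum to one. Their sum is therefore asymptotically standard normal, and their sum of squares tends to one in probability.

By (13) and the continuity of $f$, we have $\mathbb E\xi_{ik}=D_i^k(1+o(1))$ and $\mathbb E\xi_{ik}^2=o(1)$, uniformly in $i$ and $k$. Summation by parts gives $\sum_k\langle u^k,D^k\rangle=\Delta_{n,K}^2$. Together with the norm bounds of Step 1, these yield $S-\Delta_{n,K}\Rightarrow\mathcal N(0,1)$ and $V\to1$ in probability. By (P), the power is
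$$\Phi(\Delta_{n,K}-z_\alpha)+o(1).\tag{14}$$

**Step 3: the discretisation error, uniformly over orders.** Fix $\eta\in(0,1/2)$, write $\bar s=\min(s,1-s)$, and put
$$\chi(s)=\big\{1-2\eta+\eta\min(0,\log(\bar s/a))\big\}_+.$$
Here $a>0$ is small enough that $\|(1-\chi)J'\|\le3\eta\sqrt I$. The function $\chi$ is Lipschitz, vanishes near both endpoints, and satisfies $|\chi'|\le\eta/\bar s$.

Hardy's inequality states that $\|\phi/\bar s\|\le2\|\phi'\|$ for $\phi\in H_0^1$. It gives
$$\|(\chi\phi)'\|\le\|\phi'\|\quad(\phi\in H_0^1),\qquad\|((1-\chi)J)'\|\le5\eta\sqrt I.$$
Let $\tilde J$ be the piecewise linear interpolant of $J$ at the knots. Fix $K$, depending only on $f$ and $\eta$, so large that
$$\|\tilde J'-J'\|\le\eta\sqrt I,\qquad\chi\tilde J\le(1-\eta)J.$$
This is possible because $\tilde J\to J$ in $H_0^1$, hence uniformly, and $J$ is bounded below on the support of $\chi$.

Define $H=\chi\,(\tilde Jr-D)$. By convexity, $\tilde J(s)\boldsymbol\mu-D(s)\in\mathcal C$ for all $s$. Therefore
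$$H_i(s)-H_j(s)\le(1-\eta)J(s)(g_j-g_i)\qquad\text{whenever }Z_i\preceq Z_j.\tag{15}$$
In particular $Jg+H\in\mathcal C$, so $Jr-H$ is feasible in (12). From the identity
$$Jr-H=\chi D+(1-\chi)Jr+\chi(J-\tilde J)r,$$
we obtain
$$\Delta_{n,K}\le\Delta_n\le\|(Jr-H)'\|\le\Delta_{n,K}+6\eta\sqrt I\,\rho.\tag{16}$$
As $\eta$ is arbitrary, (14) and (16) show that the chosen test has power at least $\Phi(\Delta_n-z_\alpha)-o(1)$. Part (b) will thus follow from (a).

**Step 4: a nearly least favourable null.** By (13), $\gamma:=\max_i\|H_i'\|_\infty\to0$. For large $n$, the formula
$$F_i(x)=F(x-g_i)-H_i\big(F(x-g_i)\big)$$
therefore defines distribution functions. We check that they are ordered.

Let $Z_i\preceq Z_j$, and put $t=x-g_i$ and $d=g_j-g_i\ge0$. Then
$$F_i(x)-F_j(x)\ge(1-\gamma)\{F(t)-F(t-d)\}-(H_i-H_j)(F(t)).\tag{17}$$
The last term vanishes unless $t$ lies in the compact set $F^{-1}(\operatorname{supp}\chi)$, on which $f$ is bounded below. On that set, uniform continuity gives a fixed $d_0>0$ such that
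$$F(t)-F(t-d)\ge(1-\eta/2)f(t)\,d\qquad\text{for }0\le d\le d_0.$$

For $d\le d_0$, (15) shows that (17) is nonnegative once $\gamma\le\eta/2$. For $d>d_0$, the first term in (17) is bounded away from zero, while $|H_i-H_j|\le\gamma\to0$. Thus, for large $n$, $F_i\ge F_j$ for all such pairs. By Remark 1, every conditionally valid test has level $\alpha$ under $\bigotimes_iF_i$.

**Step 5: the likelihood ratios.** Take $X_i=g_i+\zeta_i$ as the reference law. Since $I<\infty$, $\|r\|_\infty\to0$ and $\rho$ is bounded, the standard expansion for location shifts (Hájek, Šidák and Sen, 1999, Chapter 7) gives the log-likelihood ratio of (1) as
$$-\sum_ir_iJ'(U_i)-\tfrac12I\rho^2+o_P(1).$$
By (16), $\|H'\|$ is bounded. Since $\gamma\to0$, the log-likelihood ratio of $\bigotimes_iF_i$ is
$$\sum_i\log\{1-H_i'(U_i)\}=-\sum_iH_i'(U_i)-\tfrac12\|H'\|^2+o_P(1).$$
Both linear terms are centred and satisfy Lindeberg's condition, and their difference has variance $\|(Jr-H)'\|^2$. By (NP) and (16), the power of any conditionally valid test is at most
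$$\Phi\big(\Delta_n+6\eta\sqrt I\rho-z_\alpha\big)+o(1).$$
Letting $\eta\to0$ proves (a). ∎

### A.3 Proof of Theorem 7

(a) Lemma B.9 gives $\|u\|_2^2/n\to\nu$ and $\langle u,\mathbf Y\rangle/n\to\nu$ in probability. The range $\Omega$ of $\mu_0(\mathbf Z)$ is $o_P(n^{1/4})$, and $\|\mathbf Y\|_2^2/n\to\mathbb EY^2$. We now treat these as deterministic limits.

By Lemma B.9(i), $|\langle u,\mu_0(\mathbf Z)\rangle|\le2mq\Omega=o(\sqrt n)$. Hence
$$\frac{\langle u,\mathbf X\rangle}{\|u\|_2}=\beta_n\sqrt{n\nu}\,(1+o(1))+\frac{\langle u,\boldsymbol\zeta\rangle}{\|u\|_2}+o(1),\tag{18}$$
and the noise term tends in law to $\mathcal N(0,\sigma^2)$.

Next consider the permuted statistic $T^\pi(x)=\sum_iu_{\pi(i)}x_i/\|u\|_2$. For fixed $x$, it has mean zero and variance
$$\frac1{\|u\|_2^2}\sum_\ell\frac{\|u_{C_\ell}\|_2^2}{|C_\ell|-1}\sum_{i\in C_\ell}(x_i-\bar x_{C_\ell})^2\le\frac{2q^2}{\|u\|_2^2}\sum_\ell\sum_{i\in C_\ell}(x_i-\bar x_{C_\ell})^2.$$
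For $x=\mu_0(\mathbf Z)$, the last double sum is at most $4m\Omega^2$, because each block lies in two adjacent bins. For $x=\beta_n\mathbf Y$, it is $O(n\beta_n^2)$. By (10),
$$T^\pi(\mathbf X)=T^\pi(\boldsymbol\zeta)+o_P(1+\sqrt n\beta_n).\tag{19}$$

Write $T^\pi(\boldsymbol\zeta)=\sum_\ell w_\ell\xi_\ell$, where
$$w_\ell=\frac{\|u_{C_\ell}\|_2}{\|u\|_2},\qquad\xi_\ell=\frac{\sum_{i\in C_\ell}u_{\pi(i)}\zeta_i}{\|u_{C_\ell}\|_2}.$$
Then $\sum_\ell w_\ell^2=1$, $\max_\ell w_\ell^2\le2q^4/\|u\|_2^2\to0$ and $\mathbb E\xi_\ell^2=\sigma^2$. Given $\boldsymbol\zeta$, the $\xi_\ell$ are independent and centred.

The family $\{(\sum_ia_i\zeta_i)^2:\|a\|_2=1\}$ is uniformly integrable. To see this, split $\zeta_i$ into a bounded centred part, whose contribution has bounded fourth moment, and a centred part of arbitrarily small variance. The $\xi_\ell^2$ are therefore uniformly integrable, and so are the independent variables $\mathbb E[\xi_\ell^2\mid\boldsymbol\zeta]$.

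The weak law now gives $\sum_\ell w_\ell^2\,\mathbb E[\xi_\ell^2\mid\boldsymbol\zeta]\to\sigma^2$ in probability, and the conditional Lindeberg sums tend to zero in mean. Thus the law of $T^\pi(\boldsymbol\zeta)$ given $\boldsymbol\zeta$ converges weakly, in probability, to $\mathcal N(0,\sigma^2)$.

If $\sqrt n\beta_n$ has a finite limit, (19) gives $p=\bar\Phi(\langle u,\mathbf X\rangle/(\sigma\|u\|_2))+o_P(1)$, and (18) completes the proof. If $\sqrt n\beta_n\to\infty$, then (18) and (19) give $\mathbb Ep\to0$.

(b) Let $\phi$ be bounded and Lipschitz. For large $n$, the function $\mu_0+\beta_n\,\phi\circ\mu_0$ is nondecreasing, so using it as the regression function in (1) gives a null law. Under this null and given $(\mathbf Y,\mathbf Z)$, the log-likelihood ratio of the alternative is $\mathcal N(-d_n^2/2,d_n^2)$, where
$$d_n^2\to c^2\,\mathbb E\{Y-\phi(\mu_0(Z))\}^2/\sigma^2\quad\text{in probability}.$$
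Since $\mu_0$ is strictly increasing, $\phi(\mu_0(Z))$ can approximate $\mathbb E[Y\mid Z]$ arbitrarily well in $L^2$. Apply (NP) and take the infimum over $\phi$. ∎

### A.4 Proof of Theorem 8

We use two standard results (van der Vaart, 1998, Lemmas 25.14 and 25.34). First, under $P_0$, the log-likelihood ratio of the sample is
$$n^{-1/2}\sum_ih(X_i,Y_i,Z_i)-\tfrac12\|h\|^2+o_P(1).$$
Second, the laws of any statistic $T(X,Y,Z)$ satisfy the same differentiability condition, with score $\mathbb E_0[h\mid T]$.

The second result gives $\mathbb E_0[h\mid Y,Z]=0$. It also shows that $\tilde P_n$ has score $\mathbb E_0[h\mid X,Z]$, since $\tilde P_n$ combines the $(X,Z)$-marginal of $P_n$ with the fixed kernel $P_{Y|Z}$. Part (b) follows from (NP).

For (a), define the bounded operator
$$\Gamma\phi=\phi-\mathbb E_0[\phi\mid X,Z]-\mathbb E_0[\phi\mid Y,Z]+\mathbb E_0[\phi\mid Z],$$
so that $\Gamma h=h^*$. Finite sums $\phi=\sum_{k=1}^K\mathbf 1\{x>x_k\}w_k(y,z)$, with each $w_k$ bounded, are dense in $L^2(P_0)$. Fix one with $\Gamma\phi\ne0$. By conditional independence,
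$$\Gamma\phi=\sum_k\big(\mathbf 1\{x>x_k\}-G_k(z)\big)R_k(y,z),$$
where $G_k(z)=P_0\{X>x_k\mid Z=z\}$ is nondecreasing and $R_k=w_k-\mathbb E_0[w_k\mid Z]$.

Let $u^k$ be the output of Section 3.3 for the input $(R_k(Y_i,Z_i))_i$. Put $\bar c=n^{-1}\sum_{i,k}u_i^kG_k(Z_i)$ and
$$W_i=n^{-1/2}\Big\{\sum_ku_i^k\big(\mathbf 1\{X_i>x_k\}-G_k(Z_i)\big)+\bar c\Big\}.$$
This is a Polar-ICI test with $b=2Kq/\sqrt n$, and we take $\delta=1/n$.

Lemma B.9(i) gives $n|\bar c|\le2Kmq=o(\sqrt n)$. By Lemma B.9(ii) and a conditional variance bound, under $P_0$ we have
$$S=n^{-1/2}\sum_i(\Gamma\phi)(X_i,Y_i,Z_i)+o_P(1),\qquad V=\|\Gamma\phi\|^2+o_P(1).$$
By Le Cam's third lemma and (P), the power under $P_n$ tends to $\Phi(\langle\Gamma\phi,h\rangle/\|\Gamma\phi\|-z_\alpha)$. As $\phi\to h$, the ratio tends to $\langle h^*,h\rangle/\|h^*\|=\|h^*\|$. A diagonal sequence of these tests proves (a). ∎

## B Cross-bin blocks approximate any conditionally centred weights

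**Lemma B.9.** *Assume (10), and let $u$ be the output of Section 3.3 for the input $e$.*

*(i) We have $u\in\mathcal C^\circ$ and $\|u\|_\infty\le q$. For every $v\in\mathcal C$,*
$$|\langle u,v\rangle|\le2mq\,(\max_iv_i-\min_iv_i).$$

*(ii) Let $R_i=R(Y_i,Z_i)$, where $R$ is fixed, $\mathbb ER^2<\infty$ and $\mathbb E[R\mid Z]=0$. If $\|e-\mathbf R\|_2=o_P(\sqrt n)$, then $\|u-\mathbf R\|_2=o_P(\sqrt n)$.*

*(iii) If $\mathbb EY^2<\infty$, the default input satisfies the hypothesis of (ii) with $R=Y-\mathbb E[Y\mid Z]$.*

*Proof.* (i) The weights in each block sum to zero, and the positive weights precede the negative ones. Hence $u\in\mathcal C^\circ$. The blocks joining $E_k$ to $E_{k+1}$ contribute at most $mq$ times the range of $v$ on $E_k\cup E_{k+1}$. These ranges sum to at most twice the full range.

(ii) First, since $q\to\infty$,
$$\|\tilde e-\mathbf R\|_2\le\sqrt n/q+\|e-\mathbf R\|_2+\|(|\mathbf R|-q)_+\|_2=o_P(\sqrt n).$$

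We next compare the positive and negative mass in adjacent bins. For $v\in\mathbb R^n$, let
$$M_k(v)=\sum_{i\in E_k}v_i^+-\sum_{i\in E_{k+1}}v_i^-.$$
Put $\gamma(z)=\mathbb E[R^+\mid Z=z]=\mathbb E[R^-\mid Z=z]$. Given $\mathbf Z$, the $R_i$ are independent. By Cauchy–Schwarz, replacing each $R_i^\pm$ by $\gamma(Z_i)$ changes $\sum_{k<N}|M_k(\mathbf R)|$ by $O_P(\sqrt{Nn})=o_P(n)$.

For any step function $\tilde\gamma$ with total variation ${\rm TV}(\tilde\gamma)$, what remains is at most
$$\sum_{i\le n-m}|\gamma(Z_i)-\gamma(Z_{i+m})|\le2\sum_i|\gamma(Z_i)-\tilde\gamma(Z_i)|+m\,{\rm TV}(\tilde\gamma).$$
Step functions are dense in $L^1(P_Z)$, so the left side is $o_P(n)$. Hence
$$\sum_k|M_k(\tilde e)|\le\sum_k|M_k(\mathbf R)|+\|\tilde e-\mathbf R\|_1=o_P(n).$$

When the construction stops for a given $k$, on at least one of the two sides each of the $q^2$ levels has fewer than $q^2$ unused indices. The unused mass on that side is at most $q^5$. The used masses on the two sides are equal, so the unused mass on the other side is at most $q^5+|M_k(\tilde e)|$. Allowing for the two end bins and the unbinned indices, we get
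$$\|u-\tilde e\|_1\le2Nq^5+3mq+\sum_k|M_k(\tilde e)|=o_P(n).$$

Finally, $|u_i-\tilde e_i|\le|\tilde e_i|$. Thus, for any $C>0$,
$$\|u-\tilde e\|_2^2\le C\|u-\tilde e\|_1+\|\tilde e\|_2\big\{\|\tilde e-\mathbf R\|_2+\|(|\mathbf R|-C)_+\|_2\big\}.$$
Divide by $n$, let $n\to\infty$, and then let $C\to\infty$. This gives $\|u-\tilde e\|_2=o_P(\sqrt n)$, which proves (ii).

(iii) Let $y_0(z)=\mathbb E[Y\mid Z=z]$, and let $\mathsf A$ be the orthogonal projection that averages within bins. On the binned indices,
$$e-\mathbf R=(\mathrm{Id}-\mathsf A)y_0(\mathbf Z)-\mathsf A\mathbf R.$$
We have $\mathbb E\|\mathsf A\mathbf R\|_2^2\le n\,\mathbb ER^2/m=o(n)$. For any step function $\tilde y$,
$$\|(\mathrm{Id}-\mathsf A)y_0(\mathbf Z)\|_2\le\|(y_0-\tilde y)(\mathbf Z)\|_2+\sqrt m\,{\rm TV}(\tilde y).$$
Step functions are dense in $L^2(P_Z)$, so the left side is $o_P(\sqrt n)$. For every $C>0$, the unbinned indices contribute at most $mC^2+\sum_iR_i^2\mathbf 1\{|R_i|>C\}$ to $\|e-\mathbf R\|_2^2$. Their contribution is therefore $o_P(n)$. ∎
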